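\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dw}{\,\mathrm{d}\bar\omega}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Tp}{\Theta_{\mathrm{p}}}
\newcommand{\Tz}{\Theta_{\mathrm{z}}}
\newcommand{\ao}{a_{\mathrm{o}}}
\newcommand{\bo}{b_{\mathrm{o}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Exact Pole--Zero Limits for Nonlinear Control of Linear SISO Plants under Stationary Disturbances}
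\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropic bounds on feedback performance cover all causal controllers, but they miss the interaction of unstable poles with nonminimum-phase zeros. We determine the exact limits on the error spectrum. The plant is linear, single-input single-output and minimal, its output is measured without noise, and its initial state has a density. The input disturbance is stationary and has a power spectrum; its law is otherwise arbitrary. We prove that a causal stabilizing controller can meet a given spectral mask, up to arbitrarily small excess power, if and only if a finite matrix inequality of Pick type holds. This gives the exact minimum variance and the least spectral peak. We then show that the Poisson integral inequality holds for all such controllers once the disturbance spectrum is replaced by an inverse Fisher information spectrum. For i.i.d.\ noise with variance $\sigma^2$ and Fisher information $J$, the resulting constant $1/J$ is the best possible. For plants of relative degree one whose unstable poles and zeros approach the unit circle as in fast sampling, the least peak tends to $\max\{\sigma^2,\gamma^2/J\}$, where $\sigma^2\gamma^2$ is the limit for linear control. Under uniform noise, the pole--zero peak therefore disappears in this limit.
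\end{abstract}

\end{frontmatter}

\section{Introduction}

Classical control theory has two kinds of limitation. The Bode integral \citep{Bode} charges a price for each unstable pole. The Poisson integral \citep{FL} and the associated interpolation conditions \citep{ZF} charge a further price when the plant also has nonminimum-phase zeros. The second price is unbounded as a pole approaches a zero, and it often decides whether a design is feasible \citep{Astrom,Stein}. Both results concern linear time-invariant (LTI) controllers.

Information theory has carried the first kind over to arbitrary causal controllers. This was done for the sensitivity by \citet{ZI} and \citet{MDD}, and for the complementary sensitivity by \citet{OHI}; see \citet{FCI} for a survey and \citet{Wan} for continuous time. More recent work treats the information needed for stabilization under nonlinear sensing \citep{Li} and the tradeoff between rate and cost \citep{Atay}. Our starting point is \citet{FZ}. They bound the $\mathcal{L}_p$ norm of the error using the unstable poles, and that of the output using the nonminimum-phase zeros, with the disturbance entering through its conditional entropy. They ask how tight these bounds are and how they can be approached.

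Neither of their bounds depends on the distance between a pole and a zero. To our knowledge, it has not been settled how much of the second classical limitation survives when the controller is nonlinear and the disturbance is non-Gaussian.

In this paper, we answer this question for the loop of \citet{FZ}. We assume a minimal realization, an initial state with a density, and a stationary disturbance with a power spectrum. The results are as follows.
\begin{itemize}
\item Theorem~\ref{main} describes all spectral masks that the error can meet up to arbitrarily small excess power. The condition is one finite matrix inequality, in which the law of the disturbance appears through a nonlinear filtering error covariance. Finite-dimensional time-invariant controllers suffice.
\item Theorem~\ref{fisher} bounds this covariance using an inverse Fisher information spectrum, and gives a Poisson integral for all causal stabilizing controllers.
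\item Theorem~\ref{sharp} shows that the bound becomes exact when the zeros approach the unit circle. It applies to plants of relative degree one, at every frequency for i.i.d.\ disturbances, and at almost every frequency for a broad class of ergodic ones.
\item Theorem~\ref{lp} determines the optimal $\mathcal{L}_p$ norm, $1<p<\infty$, up to factors independent of the plant. It applies to i.i.d.\ disturbances under moment conditions on the disturbance and its score.
\end{itemize}

Several ingredients are due to others. We use the parametrization of \citet{Youla} with a nonlinear parameter, and the compressed shift of \citet{Sarason}. For Gaussian disturbances our criterion reduces to the interpolation condition of \citet{ZF}. For worst-case energy gains, \citet{KP} showed that nonlinear controllers do not help. In contrast, nonlinear prediction can help for non-Gaussian moving averages; see \citet{Kanter}, \citet{SSW} and the entropic bounds in \citet{FSJIZ}. Our Fisher information bound is of Bayesian Cram\'er--Rao type \citep{BZ}. The estimator that attains it develops the idea of passing observations through the score function before linear filtering \citep{Goggin,LZ}.

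Section~2 collects notation and a classical lemma. Section~3 states and proves the results, and Section~4 concludes.

\section{Preliminaries}

Random variables are written in boldface. Throughout, $\{\bd_k\}_{k\in\mathbb{Z}}$ is real, strictly stationary and zero-mean, with variance $0<\sigma^2<\infty$. Its spectral measure has a density $S_{\bd}$ with respect to $\mathrm{d}\bar\omega=\mathrm{d}\omega/2\pi$. Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $\bd_i$, $i\le k$, and let
\[
\sigma_{\mathrm{pr}}^2=\E\left[\left(\bd_0-\E[\bd_0|\mathcal{F}_{-1}]\right)^2\right].
\]
The disturbance is called \emph{regular} if $\E[\bd_0|\mathcal{F}_{-k}]\to0$ in mean square.

We write $L^2$ for the square-integrable functions of the disturbance sequence, and $q$ for the unitary backward shift on $L^2$. Each $\ff\in L^2$ generates a stationary process $\ff_k=q^{-k}\ff$, and $\bd$ stands for $\bd_0$. The spectral measure of $\ff$ is $\mu_{\ff}$, and $S_{\ff}$ is the density of its absolutely continuous part. A bounded function $\varphi$ on the unit circle acts as the filter $\varphi(q)$. With $q=\ee^{-\jj\omega}$,
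\[
\|\varphi\ff\|^2=\int|\varphi|^2\,\mathrm{d}\mu_{\ff}.
\]
Convergence in $L^2$ implies convergence of spectral and cross-spectral measures in total variation.

Polynomials, the Hardy space $H^2$ and the disc algebra $\mathcal{A}$ have real coefficients unless otherwise stated. If a polynomial $c$ has no zeros in the open unit disc, then on the unit circle
\begin{equation}\label{dil}
\left|\frac{c(q)}{c(\varrho q)}\right|\le2^{\deg c},\qquad
\lim_{\varrho\uparrow1}\frac{c(q)}{c(\varrho q)}=1_{\{c(q)\ne0\}}.
\end{equation}

A \emph{mask} is an even, integrable function $W\ge0$ of $\omega$. If $\log W$ is integrable, its \emph{outer factor} is the outer function $w\in H^2$ with $|w|^2=W$ and $w(0)>0$. Otherwise we put $w=0$.

\begin{defn}
Let $\{\be_k\}_{k\ge0}$ have bounded second moments. An even measure $\mu$ is a \emph{limiting spectrum} of $\{\be_k\}$ if, along some sequence $N\to\infty$,
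\[
\frac1N\sum_{k=0}^{N-1}\E[\be_k\be_{k+l}]\to\int\cos(l\omega)\,\mathrm{d}\mu,\quad l\ge0.
\]
\end{defn}

By a diagonal argument and Herglotz's theorem, every sequence of horizons has a subsequence along which a limiting spectrum exists.

Let $\Theta$ be a real finite Blaschke product of degree $m$. Let $\kappa=[\kappa_1\cdots\kappa_m]^{\T}$ be an orthonormal basis of $\mathcal{K}=H^2\ominus\Theta H^2$; its entries are rational functions in $\mathcal{A}$. Define $m\times m$ matrices by
\[
Z_{il}=\langle q\kappa_i,\kappa_l\rangle,\qquad \cP(W)=w(Z)w(Z)^{\T}.
\]
The eigenvalues of $Z$ are the zeros of $\Theta$, and $\Theta(Z)=0$ \citep{Sarason}.

\begin{lem}\label{szego}
For $\varphi\in H^2$, the projection of $\varphi\kappa$ onto $\mathcal{K}$ is $\varphi(Z)\kappa$. For every mask $W$ and $x\in\mathbb{R}^m$,
\[
\inf_{\psi\in\mathcal{A}}\int|x^{\T}\kappa-\Theta\psi|^2W\dw=x^{\T}\cP(W)x.
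\]
\end{lem}

\begin{pf}
Modulo $\Theta H^2$ we have $q\kappa=Z\kappa$. This gives the first claim for polynomials, and continuity extends it to $H^2$.

If $\log W$ is integrable, then $w\mathcal{A}$ is dense in $H^2$ by Beurling's theorem. The infimum is then the squared norm of the projection $x^{\T}w(Z)\kappa$ of $wx^{\T}\kappa$. Otherwise the complex polynomials are dense in $L^2(W\mathrm{d}\bar\omega)$ by Szeg\H{o}'s theorem. Real ones suffice here by symmetry, so the infimum is zero. See \citet{Hoffman} for both theorems.
\qed\end{pf}

\section{Exact Limits in Feedback Control Systems}

Consider, for $k\ge0$, the loop
\begin{equation}\label{loop}
\begin{aligned}
\bx_{k+1}&=A\bx_k+B\be_k,&\by_k&=C\bx_k,\\
\be_k&=\bz_k+\bd_k,&\bz_k&=K_k(\by_{0,\ldots,k},\boldsymbol{\theta}).
\end{aligned}
\end{equation}
Here $\bx_k\in\mathbb{R}^n$, the other signals are scalar, and $(A,B,C)$ is minimal. The initial state $\bx_0$ has a density and a finite second moment. The maps $K_k$ are measurable, and $\boldsymbol{\theta}$ is the internal randomness of the controller. We take $\bx_0$, $\boldsymbol{\theta}$ and $\{\bd_k\}$ to be independent. The controller is \emph{stabilizing} if $\sup_k\E|\bx_k|^2<\infty$. These assumptions hold throughout.

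\begin{defn}
A mask $W$ is \emph{achievable} if, for each $\delta>0$, some stabilizing controller gives the error $\{\be_k\}$ a limiting spectrum $\mu$ such that the positive part of $\mu-W\mathrm{d}\bar\omega$ has mass at most $\delta$.
\end{defn}

Write the transfer function as $b(q)/a(q)$ with $a(q)=\det(I-qA)$. The polynomials $a$ and $b$ are coprime, $a(0)=1$ and $b(0)=0$. Factor
\[
a=\Tp\ao,\qquad b=\Tz\bo,
\]
where $\Tp,\Tz$ are real Blaschke products and $\ao,\bo$ are polynomials without zeros in the open disc. The zeros of $\Tp$ are the reciprocals of the unstable poles $\lambda$, so that
\[
M:=\prod_{|\lambda|>1}|\lambda|=|\Tp(0)|^{-1}.
\]
The zeros of $\Tz$ are the reciprocals of the nonminimum-phase zeros $\zeta$, together with $0$, whose multiplicity is the relative degree.

From now on $\mathcal{K}$, $\kappa$, $Z$ and $\cP$ refer to $\Theta=\Tz$. Since $\Tz(0)=0$, we may take $\kappa_1=1$. Let $\cV\subset L^2$ consist of all square-integrable functions of $(\Tz\bd)_k$, $k\le0$. Define
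\begin{equation}\label{Pi}
\begin{aligned}
\Pi&=\operatorname{Cov}\left(\kappa\bd-\E[\kappa\bd|\cV]\right),\\
\Gamma&=\Tp(Z)^{-1}\,\Pi\,\Tp(Z)^{-\T}.
\end{aligned}
\end{equation}
Thus $\Pi$ is the error covariance of the best nonlinear estimate of the $m$ disturbance coordinates that the zeros hide from the output. It does not depend on the poles or on the controller.

\begin{thm}\label{main}
For the loop \eqref{loop}, a mask $W$ is achievable if and only if
\begin{equation}\label{pick}
\cP(W)\succeq\Gamma.
\end{equation}
When \eqref{pick} holds, the controllers can be chosen deterministic, time-invariant, finite-dimensional and globally Lipschitz, with the state and error stationary after finitely many steps.
\end{thm}

\begin{pf}
In controllable canonical coordinates, the state is $\bx_k=[\bxi_{k-1}\cdots\bxi_{k-n}]^{\T}$ for a scalar process $\{\bxi_k\}$, and
\[
\be_k=a(q)\bxi_k,\qquad\by_k=b(q)\bxi_k.
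\]
Choose polynomials $X,Y$ with $aX+bY=1$. Then $X(0)=1$, and for all large $k$,
\begin{equation}\label{bez}
\bxi_k=X(q)\bd_k+X(q)\bz_k+Y(q)\by_k.
\end{equation}
Put $g=\ao X$. Since $\Tp g=1-bY$ and $b(Z)=0$, we have $g(Z)=\Tp(Z)^{-1}$.

For $\varphi\in\mathcal{A}$, let
\[
\cE(\varphi)=\operatorname{dist}(\varphi\bd,\cV)^2.
\]
Filters in $\mathcal{A}$ map $\cV$ into itself, so $\cE(\varphi)$ depends only on $\varphi$ modulo $\Tz\mathcal{A}$. Lemma~\ref{szego} gives $\cE(gx^{\T}\kappa)=x^{\T}\Gamma x$, and shows that \eqref{pick} is equivalent to
\begin{equation}\label{var}
\int|\varphi|^2W\dw\ge\cE(\varphi g)\quad\text{for all }\varphi\in\mathcal{A}.
\end{equation}

Finally, let $\br=b(q)\bd$, and let $\mathcal{R}_k$ be generated by $\br_i$, $i\le k$. Since $\mu_{\bd}$ has no atoms, \eqref{dil} gives $\Tz\bd=\lim_{\varrho\uparrow1}\bo(\varrho q)^{-1}\br$. Hence $\cV=L^2(\mathcal{R}_0)$. As $\Tz(q)$ is unitary, the whole disturbance is $\mathcal{R}_\infty$-measurable.

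\emph{Step 1: The initial outputs do not help in the long run.}
Let $\mathcal{I}_k$ be generated by $\boldsymbol{\theta}$ and $\by_{0,\ldots,k}$. We claim that for every $\ff\in L^2$,
\begin{equation}\label{forget}
\liminf_{k\to\infty}\|\ff_k-\E[\ff_k|\mathcal{I}_k]\|\ge\operatorname{dist}(\ff,\cV).
\end{equation}
Let $\by^0_k$ be the output obtained with $\bz\equiv0$. By induction, $\by_{0,\ldots,k}$ is a function of $\boldsymbol{\theta}$ and $\by^0_{0,\ldots,k}$. Also $a(q)\by^0_k=\br_k$ for $k\ge n$. Therefore $\mathcal{I}_k$ is contained in the $\sigma$-algebra generated by $\boldsymbol{\theta}$, $\mathcal{R}_k$ and
\[
\mathbf{s}=\by^0_{0,\ldots,n-1}=\mathcal{O}\bx_0+\mathbf{l}.
\]
Here $\mathcal{O}$ is the invertible observability matrix, and $\mathbf{l}$ is linear in $\bd_{0,\ldots,n-1}$.

Put $\mathbf{l}^{(k)}=\E[\mathbf{l}|\mathcal{R}_k]$ and $\mathbf{s}^{(k)}=\mathcal{O}\bx_0+\mathbf{l}^{(k)}$. Martingale convergence gives $\mathbf{l}^{(k)}\to\mathbf{l}$. Let $f_0$ be the density of $\mathcal{O}\bx_0$. The laws of $(\boldsymbol{\theta},\{\bd_i\},\mathbf{s})$ and $(\boldsymbol{\theta},\{\bd_i\},\mathbf{s}^{(k)})$ differ in total variation by at most
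\[
\E\|f_0(\cdot-\mathbf{l})-f_0(\cdot-\mathbf{l}^{(k)})\|_{L^1}.
\]
This tends to zero, since translation is continuous in $L^1$.

Suppose that $\ff$ is bounded. Estimators may be clipped to the same bound, so replacing $\mathbf{s}$ by $\mathbf{s}^{(k)}$ changes the least mean-square error for $\ff_k$ by $o(1)$. After this replacement, the available information is $\mathcal{R}_k$ together with $(\boldsymbol{\theta},\bx_0)$. The latter is independent of the disturbance, so the least error is $\operatorname{dist}(\ff,\cV)^2$. This proves \eqref{forget} for bounded $\ff$. Both sides of \eqref{forget} are $1$-Lipschitz in $\ff$, which gives the general case.

\emph{Step 2: Necessity.}
Take a stabilizing controller and a limiting spectrum $\mu$ of the error. Along a further subsequence, $\{\bxi_k\}$ has a limiting spectrum $\nu$, and $\mu=|\ao|^2\nu$.

For a polynomial $\varphi$, \eqref{bez} shows that $\varphi(q)\bxi_k-(\varphi X\bd)_k$ is $\mathcal{I}_k$-measurable for large $k$. Applying \eqref{forget} and averaging over $k$ gives
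\begin{equation}\label{conv}
\int|\varphi|^2\,\mathrm{d}\nu\ge\cE(\varphi X).
\end{equation}
Uniform approximation extends this to $\varphi\in\mathcal{A}$. Replacing $\varphi$ by $\varphi\ao$ gives $\int|\varphi|^2\mathrm{d}\mu\ge\cE(\varphi g)$. If $W$ is achievable, \eqref{var} follows on letting $\delta\to0$.

\emph{Step 3: A stationary process below the mask.}
Assume \eqref{var}. For a strictly positive even trigonometric polynomial $R$, define
\[
Q_R(\bu)=\int R\,\mathrm{d}\mu_{g\bd+\bu}-\int RW\dw,\quad\bu\in\cV.
\]
This is continuous, convex and coercive in $\bu$, and linear in $R$. By the Fej\'er--Riesz theorem, $R=|\varphi|^2$ for a polynomial $\varphi$ without zeros in the closed disc. Then $\varphi\cV=\cV$, so
\[
\min_{\bu\in\cV}Q_R(\bu)=\cE(\varphi g)-\int|\varphi|^2W\dw\le0.
\]

Given $R_1,\ldots,R_l$, this applies to each of their convex combinations. The minimax theorem on the simplex gives $\inf_{\bu}\max_iQ_{R_i}(\bu)\le0$, and coercivity shows that the infimum is attained. The weakly compact sets $\{Q_R\le0\}$ thus have the finite intersection property. Any $\bu$ in their intersection satisfies
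\begin{equation}\label{ideal}
\mu_{g\bd+\bu}\le W\mathrm{d}\bar\omega.
\end{equation}

\emph{Step 4: The controller.}
Let $\Phi$ be smooth with compact support. With signals set to zero at negative times, use
\begin{align*}
\hat\br_k&=a(q)\by_k-b(q)\bz_k,\\
X(q)\bz_k&=-Y(q)\by_k+\Phi(\hat\br_k,\ldots,\hat\br_{k-L}).
\end{align*}
Since $b(0)=0$ and $X(0)=1$, this is a causal controller of the stated type. For $k\ge n$ we have $\hat\br_k=\br_k$. By \eqref{bez}, after finitely many steps $\{\bxi_k\}$ is the stationary process generated by
\[
X\bd+\boldsymbol{\phi},\qquad\boldsymbol{\phi}=\Phi(\br_0,\ldots,\br_{-L}).
\]
In particular, the controller is stabilizing. The variables $\boldsymbol{\phi}$ are dense in $\cV$.

Let $c$ be a polynomial without zeros in the open disc, and let $\bu\in\cV$. Take $\boldsymbol{\phi}$ close to $c(\varrho q)^{-1}\bu$, with $\varrho$ close to $1$. By \eqref{dil},
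\begin{equation}\label{approx}
c(X\bd+\boldsymbol{\phi})\to1_{\{c\ne0\}}(cX\bd+\bu)\quad\text{in }L^2
\end{equation}
along such choices. The spectral measure of the limit is at most $\mu_{cX\bd+\bu}$. For $c=\ao$, the left side has the same spectral measure as the error. Taking $\bu$ from \eqref{ideal} shows that $W$ is achievable.
\qed\end{pf}

For a Gaussian disturbance, conditional expectations are linear and $\Pi=\cP(S_{\bd})$. Then \eqref{pick} is the classical interpolation condition. We shall compare with the classical constants
\[
\gamma_\infty=\|\Tp(Z)^{-1}\|,\quad
\gamma_2^2=\left[\Tp(Z)^{-1}\Tp(Z)^{-\T}\right]_{11},
\]
which arise in $H^\infty$ and $H^2$ sensitivity minimization.

\subsection{Special Cases}

\subsubsection{Minimum variance and least peak}

Call the smallest achievable constant mask the \emph{least peak}. Write
\[
V_p=\inf_K\limsup_{k\to\infty}\left[\E|\be_k|^p\right]^{1/p},
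\]
with the infimum taken over stabilizing controllers.

\begin{cor}\label{mv}
The least peak is the largest eigenvalue of $\Gamma$, and $V_2^2=\Gamma_{11}$. For any polynomial $F$ without zeros in the open disc,
\[
\inf_K\limsup_{k\to\infty}\E\left[(F(q)\be_k)^2\right]=\left[F(Z)\Gamma F(Z)^{\T}\right]_{11}.
\]
With $F=\bo/\ao$, the right side equals $\inf_K\limsup_k\E[\by_k^2]$.
\end{cor}

\begin{pf}
For constant $W$ we have $\cP(W)=WI$, which gives the first claim.

Take $c=F\ao$ for the weighted error, and $c=\bo$ for the output. The cost is at least $\int|c|^2\mathrm{d}\nu\ge\cE(cX)$ by \eqref{conv}. This value is approached by \eqref{approx} with $\bu=-\E[cX\bd|\cV]$. In both cases $c(Z)X(Z)=F(Z)g(Z)$. Since $\kappa_1=1$, Lemma~\ref{szego} gives the stated value of $\cE(cX)$.
\qed\end{pf}

Since $|g(0)|=M$ and $\mathcal{R}_0\subset\mathcal{F}_{-1}$, we obtain
\[
V_2^2=\cE(g)\ge M^2\sigma_{\mathrm{pr}}^2\ge\frac{M^2}{2\pi\ee}2^{2h_\infty(\bd)},
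\]
where $h_\infty$ is the entropy rate in bits. The last expression is the bound of \citet{FZ} for $p=2$.

The spectrum produced by an LTI controller depends on the disturbance only through $S_{\bd}$. For white noise, the Gaussian case of Corollary~\ref{mv} therefore shows that LTI controllers cannot improve on the variance $\sigma^2\gamma_2^2$ or the peak $\sigma^2\gamma_\infty^2$.

\subsubsection{One pole and one zero}

Take $a=1-\lambda q$ and $b=q(1-\zeta q)$, with distinct $\lambda,\zeta>1$. Put $\alpha=1/\zeta$. Then
\[
\kappa_2=\frac{q\sqrt{1-\alpha^2}}{1-\alpha q},\qquad
Z=\begin{bmatrix}0&\sqrt{1-\alpha^2}\\0&\alpha\end{bmatrix}.
\]
For i.i.d.\ noise, $\Pi=\operatorname{diag}(\sigma^2,\Pi_{22})$, and Corollary~\ref{mv} gives
\begin{equation}\label{one}
V_2^2=\lambda^2\sigma^2+\frac{(\lambda^2-1)^2(\zeta^2-1)}{(\zeta-\lambda)^2}\,\Pi_{22}.
\end{equation}
With $\Pi_{22}=\sigma^2$, this is the known LTI optimum \citep{BMF}. For Gaussian noise, the entropic bound is thus loose by an unbounded factor as $\zeta\to\lambda$.

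Now let the noise be uniform on $[-1,1]$, so that $\sigma^2=1/3$. Write $\kappa_2=\sum_{i\ge1}c_iq^i$ and $\boldsymbol{\eta}=\kappa_2\bd$. Each $\bd_{-i}-c_i\boldsymbol{\eta}$ belongs to $\cV$. Hence the interval
\[
\{t:|\bd_{-i}+c_i(t-\boldsymbol{\eta})|\le1\text{ for all }i\ge1\}
\]
is determined by $\mathcal{R}_0$. Write it as $[\boldsymbol{\eta}-\mathbf{t}_-,\boldsymbol{\eta}+\mathbf{t}_+]$. For $s,t\ge0$, we have $\mathbb{P}(\mathbf{t}_+\ge s,\mathbf{t}_-\ge t)=H(s+t)$, where
\[
H(u)=\prod_i\left(1-\frac{uc_i}2\right)_+\le\ee^{-u\sum_ic_i/2}.
\]
The midpoint estimates $\boldsymbol{\eta}$ with mean-square error $\frac12\int_0^\infty uH(u)\,\mathrm{d}u$. Consequently,
\[
\Pi_{22}\le\frac{2(\zeta-1)}{\zeta+1}.
\]
At $\zeta=1.01$, for example, nonlinear control reduces the second term of \eqref{one} by a factor of more than $33$.

\subsection{A Fisher-Information Characterization}

We next identify a part of the disturbance spectrum to which the classical limits always apply.

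Let $\mathcal{S}\subset L^2$ consist of the variables $\ff=\Phi(\bd_{-L},\ldots,\bd_L)$, where $L$ is arbitrary and $\Phi$ is a $C^2$ function with bounded first and second derivatives. The \emph{mean linear response} of $\ff$ is
\[
G_{\ff}(q)=\sum_i\E\left[\frac{\partial\Phi}{\partial\bd_{-i}}\right]q^i.
\]
If $\ff$ has several representations $\Phi$, each is counted separately.

\begin{defn}
The \emph{inverse Fisher spectrum} $\Sigma_{\bd}$ is the essential infimum of the family of functions $S_{\ff}/|G_{\ff}|^2$, over $\ff\in\mathcal{S}$ with $G_{\ff}\not\equiv0$.
\end{defn}

This is the least input-referred noise level of a smooth nonlinear filter at each frequency. It is the pointwise infimum of a countable subfamily. Taking $\ff=\bd$ gives $\Sigma_{\bd}\le S_{\bd}$.

To explain the name, call $\brho\in L^2$ a \emph{score} if $\E[\ff\brho]=\E[\partial\Phi/\partial\bd_0]$ for all $\ff\in\mathcal{S}$. Let $J=\int(f_{\bd}')^2/f_{\bd}$ be the Fisher information of $\bd_0$. We set $J=\infty$ if $\bd_0$ has no absolutely continuous density $f_{\bd}$ on $\mathbb{R}$.

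\begin{lem}\label{score}
If a score exists, then $\Sigma_{\bd}=1/S_{\brho}$ and $\log\Sigma_{\bd}$ is integrable. For every i.i.d.\ disturbance, $\Sigma_{\bd}=1/J$.
\end{lem}

\begin{pf}
By stationarity, the cross-spectral measure of $\ff$ and $\brho$ is $G_{\ff}\,\mathrm{d}\bar\omega$. Hence $|G_{\ff}|^2\le S_{\ff}S_{\brho}$ almost everywhere. In particular, $S_{\brho}\ge1/S_{\bd}$.

Let $\ff\to\brho$ in $L^2$. Both $G_{\ff}$ and $S_{\ff}$ tend to $S_{\brho}$ in $L^1$, and hence almost everywhere along a subsequence. Thus $\Sigma_{\bd}=1/S_{\brho}$. Since $\Sigma_{\bd}$ and its reciprocal are integrable, so is its logarithm.

In the i.i.d.\ case with $J<\infty$, the variable $-f_{\bd}'(\bd_0)/f_{\bd}(\bd_0)$ is a score, and $S_{\brho}=J$. For every law, finite $J$ or not, \citet{Huber} shows that
\begin{equation}\label{huber}
J=\sup_\Phi\frac{(\E\Phi'(\bd_0))^2}{\E[\Phi(\bd_0)^2]},
\end{equation}
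over smooth $\Phi$ with compact support and nonzero denominator. The centered variables $\Phi(\bd_0)$ have flat spectra. Hence $J=\infty$ implies $\Sigma_{\bd}=0$.
\qed\end{pf}

\begin{thm}\label{fisher}
For the loop \eqref{loop},
\begin{equation}\label{sand}
\cP(\Sigma_{\bd})\preceq\Pi\preceq\cP(S_{\bd}).
\end{equation}
If $\log\Sigma_{\bd}$ is integrable, then every achievable mask $W$ and every nonminimum-phase zero $\zeta$ satisfy
\begin{multline}\label{poisson}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\zeta|^2-1}{|\zeta-\ee^{\jj\omega}|^2}
\log\sqrt{\frac{W(\omega)}{\Sigma_{\bd}(\omega)}}\,\mathrm{d}\omega\\
\ge\sum_{|\lambda|>1}\log\left|\frac{1-\bar\lambda\zeta}{\zeta-\lambda}\right|.
\end{multline}
\end{thm}

\begin{pf}
By Lemma~\ref{szego}, $\cP(S_{\bd})$ is the error covariance of the best linear estimate. This gives the upper bound.

For the lower bound, let $\varphi$ be a polynomial and let $\Phi$ be smooth with compact support. Then $\ff=\varphi\bd-\Phi(\br_0,\ldots,\br_{-L})$ belongs to $\mathcal{S}$. By the chain rule, $G_{\ff}=\varphi-b\psi$ for a polynomial $\psi$. Therefore
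\[
\|\ff\|^2\ge\int S_{\ff}\dw\ge\int|\varphi-\Tz\bo\psi|^2\Sigma_{\bd}\dw.
\]
Take the infimum over $\Phi$, approximate $x^{\T}\kappa$ uniformly by $\varphi$, and apply Lemma~\ref{szego}. This gives $x^{\T}\Pi x\ge x^{\T}\cP(\Sigma_{\bd})x$.

Let $s$ be the outer factor of $\Sigma_{\bd}$. By \eqref{pick} and \eqref{sand},
\[
(\Tp w)(Z)\,(\Tp w)(Z)^{\T}\succeq s(Z)s(Z)^{\T}.
\]
Test this on a left eigenvector of $Z$ for the eigenvalue $1/\zeta$. We get $|(\Tp w)(1/\zeta)|\ge|s(1/\zeta)|>0$. The Poisson formula for outer functions turns this into \eqref{poisson}.
\qed\end{pf}

In particular, \eqref{poisson} applies to the asymptotic power spectrum of the error under any causal stabilizing controller.

\subsection{Tightness of the Fisher-Information Bound}

The next theorem evaluates $\Pi$ when the zeros approach the unit circle. Such zeros occur near $\omega=0$ in fast sampling, and near other frequencies in lightly damped systems.

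\begin{thm}\label{sharp}
Let the disturbance be ergodic and regular. Suppose that $\log\Sigma_{\bd}$ is integrable or that $\Sigma_{\bd}=0$. Then the following holds for almost every $\omega\in[0,\pi]$.

Consider plants indexed by $\epsilon\downarrow0$, with $CB\ne0$ and a fixed positive number of nonminimum-phase zeros. Assume that for some constant $c_0>0$, each such zero satisfies
\[
|\zeta|\ge1+c_0\epsilon,\qquad\min_\pm|\zeta-\ee^{\pm\jj\omega}|\le\epsilon/c_0.
\]
Then
\begin{equation}\label{limit}
\Pi\to\operatorname{diag}\left(\sigma_{\mathrm{pr}}^2,\ \Sigma_{\bd}(\omega)I_{m-1}\right).
\end{equation}
If also $M\to1$ and $\gamma_\infty\to\gamma<\infty$, the least peak tends to
\begin{equation}\label{peak}
\max\left\{\sigma_{\mathrm{pr}}^2,\ \gamma^2\Sigma_{\bd}(\omega)\right\}.
\end{equation}
For i.i.d.\ disturbances these conclusions hold at every $\omega$, with $\sigma_{\mathrm{pr}}^2=\sigma^2$ and $\Sigma_{\bd}(\omega)=1/J$.
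\end{thm}

\begin{pf}
We use $t$ for the running frequency, and complexify $L^2$ where needed. The letter $C$ denotes constants independent of $\epsilon$.

\emph{Step 1: Choice of frequency.}
Let $\mathcal{D}=L^2(\mathcal{F}_0)\ominus L^2(\mathcal{F}_{-1})$. The spaces $q^i\mathcal{D}$, $i\in\mathbb{Z}$, are mutually orthogonal. Regularity gives $\bd=\sum_{i\ge0}q^i\mathbf{D}_i$ with $\mathbf{D}_i\in\mathcal{D}$. Put $\mathbf{D}(t)=\sum_i\ee^{-\jj it}\mathbf{D}_i$, a square-integrable function with values in $\mathcal{D}$.

Fix a countable family of centered variables $\ff\in\mathcal{S}$ that realizes $\Sigma_{\bd}$. Let $s$ be the outer factor of $\Sigma_{\bd}$. Almost every $\omega\in(0,\pi)$ has the following properties.
\begin{itemize}
\item[(a)] It is a mean-square Lebesgue point of $\mathbf{D}$ and of $s$, and $|s|^2=\Sigma_{\bd}$ there.
\item[(b)] For each $\ff$ in the family, $\mu_{\ff}-S_{\ff}(\omega)\mathrm{d}t/2\pi$ has total variation $o(h)$ on $[\omega-h,\omega+h]$. The infimum of $S_{\ff}/|G_{\ff}|^2$ over the family is $\Sigma_{\bd}$ at $\omega$.
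\item[(c)] Neither of $\ee^{\pm2\jj\omega}$ is an eigenvalue of $q$ on the centered variables.
\end{itemize}
Properties (a) and (b) follow from Lebesgue's differentiation theorem. Property (c) holds because $q$ has at most countably many eigenvalues.

In the i.i.d.\ case, take the family from \eqref{huber}, centered. Then $\mathbf{D}$, $s$, $S_{\ff}$ and $G_{\ff}$ are constant, and (a)--(c) hold at every $\omega\in[0,\pi]$.

\emph{Step 2: Narrowband filters.}
Let $\Delta(t)$ be the distance on the circle from $t$ to $\{\omega,-\omega\}$. Call a family of filters $\varphi=\varphi_\epsilon$ \emph{narrowband} if
\[
|\varphi(\ee^{-\jj t})|\le\frac{C\sqrt\epsilon}{\epsilon+\Delta(t)}.
\]
Such a family is bounded in $L^2(\mathrm{d}t)$ and tends to zero in $L^1(\mathrm{d}t)$. If a finite positive measure $\tau$ satisfies $\tau\{\Delta\le h\}=o(h)$, then summation over dyadic ranges of $\Delta$ gives
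\begin{equation}\label{leb}
\int|\varphi|^2\,\mathrm{d}\tau\to0.
\end{equation}
Write $\varphi_+$ and $\varphi_-$ for the restrictions of $\varphi$ to $t>0$ and $t\le0$.

Write $\Tz=qU$, with the sign chosen so that $U(0)>0$. Then $\mathcal{K}=\mathbb{R}\oplus q\mathcal{K}_U$, where $\mathcal{K}_U=H^2\ominus UH^2$. Each zero $\alpha$ of $U$ satisfies
\[
1-|\alpha|\le C\epsilon,\qquad|1-\bar\alpha\ee^{-\jj t}|\ge(\epsilon+\Delta(t))/C.
\]
The Takenaka--Malmquist orthonormal basis of the complexified $\mathcal{K}_U$ has moduli $\sqrt{1-|\alpha|^2}/|1-\bar\alpha q|$. Hence every family of unit vectors of $\mathcal{K}_U$ is narrowband. Each normalized Blaschke factor of $U$ differs from $1$ by at most $2(1-|\alpha|)/|1-\bar\alpha q|$. Hence
\[
\beta=(U-1)/\sqrt\epsilon
\]
is narrowband as well.

Put $\bu=\beta\bd$ and $\bu^\pm=\beta_\pm\bd$. We claim that for each $\delta>0$ there is $C_\delta$ such that, for all small $\epsilon$ and all bounded variables $\mathbf{a}$,
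\begin{equation}\label{ui}
\|\mathbf{a}\bu^\pm\|\le\delta\|\mathbf{a}\|_\infty+C_\delta\|\mathbf{a}\|_4.
\end{equation}
Indeed, Parseval's identity, (a) and \eqref{leb} give
\[
\|\bu^+-\beta_+\mathbf{D}(\omega)\|^2
=\int|\beta_+|^2\|\mathbf{D}(t)-\mathbf{D}(\omega)\|^2\frac{\mathrm{d}t}{2\pi}\to0.
\]
Approximate $\mathbf{D}(\omega)$ by a bounded $\mathbf{D}'\in\mathcal{D}$. This changes $\beta_+\mathbf{D}(\omega)$ by at most $C\|\mathbf{D}(\omega)-\mathbf{D}'\|$. The variable $\beta_+\mathbf{D}'$ is a sum of bounded martingale differences with weights bounded in $\ell^2$. By Burkholder's inequality it is bounded in $L^4$. H\"older's inequality now gives \eqref{ui}, and the same argument applies to $\bu^-$.

\emph{Step 3: A nonlinear estimator.}
Take $\ff$ from the family, with $G_{\ff}(\ee^{-\jj\omega})\ne0$. Delay it so that it depends only on $\bd_0,\ldots,\bd_{-L}$ for some $L$. Then apply a real polynomial filter of degree at most one, enlarging $L$, to arrange that $G_{\ff}(\ee^{\pm\jj\omega})=1$. These operations preserve the ratio $S_{\ff}/|G_{\ff}|^2$ at $\omega$ and the estimate in (b).

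Write $\bd-\ff=\Psi(\bd_0,\ldots,\bd_{-L})$, abbreviated as $\Psi[\bd]$. Put $\bv=U\bd=\bd+\sqrt\epsilon\,\bu$. For a family of unit vectors $\varphi\in\mathcal{K}_U$, the variable $q\varphi\Psi[\bv]$ belongs to $\cV$. Hence
\begin{equation}\label{est}
\sqrt{\cE(q\varphi)}\le\|\varphi\ff\|+\|\varphi(\Psi[\bv]-\Psi[\bd])\|.
\end{equation}
By (b) and \eqref{leb}, $\|\varphi\ff\|^2\to S_{\ff}(\omega)$. We show that the last term tends to zero.

Put $\chi=\sqrt\epsilon\varphi$, so that $|\chi|\le C\epsilon/(\epsilon+\Delta)\le C$. Let $\mathbf{a}^{(i)}$ be the centered partial derivative of $\Psi[\bd]$ with respect to $\bd_{-i}$. Taylor's formula gives
\[
\frac{\Psi[\bv]-\Psi[\bd]}{\sqrt\epsilon}
=(1-G_{\ff})\bu+\sum_{i=0}^L\mathbf{a}^{(i)}\bu_{-i}+\mathbf{R},
\]
where $|\mathbf{R}|\le C\sum_i|\bu_{-i}|\min\{1,\sqrt\epsilon|\bu_{-i}|\}$. We apply $\chi(q)$ to the three terms.

By \eqref{ui}, $\bu$ is bounded in $L^2$ and $\|\mathbf{R}\|\to0$. Next, $|1-G_{\ff}|\le C\Delta$, so $|\chi(1-G_{\ff})|\le C\epsilon$. This disposes of the first and last terms.

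After a shift, each middle term has the form $\mathbf{a}\bu$, with $\mathbf{a}$ bounded, centered and independent of $\epsilon$. For fixed $N$, let
\[
\Lambda_N(q)=\frac1N\sum_{l=0}^{N-1}\ee^{\jj l\omega}q^l.
\]
Since $\Lambda_N(\ee^{-\jj\omega})=1$, we have $\chi_+(1-\Lambda_N)\to0$ uniformly. Hence
\[
\|\chi_+(\mathbf{a}\bu^\pm)\|\le C\|\Lambda_N(\mathbf{a}\bu^\pm)\|+o(1).
\]
For fixed $l$, the filter $(q^l-\ee^{\mp\jj l\omega})\beta_\pm$ is uniformly $O(\sqrt\epsilon)$. The shift respects products, so in $L^2$,
\[
\Lambda_N(\mathbf{a}\bu^\pm)=\bu^\pm\cdot\frac1N\sum_{l=0}^{N-1}\ee^{\jj l(\omega\mp\omega)}q^l\mathbf{a}+o(1).
\]
The averages on the right are uniformly bounded. By ergodicity, (c) and the mean ergodic theorem, they tend to zero in $L^2$, and therefore in $L^4$, as $N\to\infty$.

Apply \eqref{ui} and let $\epsilon\to0$, $N\to\infty$ and $\delta\to0$, in that order. We obtain $\chi_+(\mathbf{a}\bu)\to0$. The argument for $\chi_-$ is symmetric. Taking the infimum over $\ff$ in \eqref{est} now gives
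\[
\limsup_{\epsilon\to0}\cE(q\varphi)\le\Sigma_{\bd}(\omega).
\]

\emph{Step 4: The matching lower bound.}
We may assume that $\log\Sigma_{\bd}$ is integrable. By \eqref{sand} and Lemma~\ref{szego}, $\cE(q\varphi)$ is at least the squared norm of the projection of $s\varphi$ onto $\mathcal{K}_U$.

Choose a real polynomial $c$ of degree at most one that agrees with $s$ at $\ee^{\pm\jj\omega}$. By (a) and \eqref{leb}, $\|(s-c)\varphi\|\to0$. The component of $q\varphi$ orthogonal to $\mathcal{K}_U$ is $\langle q\varphi,U\rangle U$. It tends to zero because $\varphi\to0$ in $L^1$. Thus
\[
\cE(q\varphi)\ge\|c\varphi\|^2-o(1)=\Sigma_{\bd}(\omega)-o(1).
\]
Steps 3 and 4 apply to every family of unit vectors $\varphi$. So the lower diagonal block of $\Pi$ tends to $\Sigma_{\bd}(\omega)I$.

\emph{Step 5: The remaining entries and the peak.}
Since $\mathcal{R}_0\subset\mathcal{F}_{-1}$, we have $\Pi_{11}\ge\sigma_{\mathrm{pr}}^2$. Choose a nearly optimal Lipschitz predictor of $\bd_0$ from finitely many past values, and apply it to the past of $\bv$. As $\bv\to\bd$ in $L^2$, this proves $\Pi_{11}\to\sigma_{\mathrm{pr}}^2$.

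By orthogonality, $\bd-\E[\bd|\cV]$ then tends to $\bd-\E[\bd|\mathcal{F}_{-1}]$. The other components of the error in \eqref{Pi} are $\mathcal{F}_{-1}$-measurable and bounded in $L^2$. The off-diagonal blocks of $\Pi$ therefore tend to zero, which proves \eqref{limit}.

The matrix $\Tp(Z)$ is a contraction, since it represents a compression of multiplication by $\Tp$. Its $(1,1)$ entry has modulus $1/M$. If $M\to1$, the other entries of its first row and column tend to zero. Since $\gamma_\infty$ is bounded,
\[
\Tp(Z)^{-1}=\operatorname{diag}(\pm1,R_\epsilon)+o(1).
\]
All singular values of the left side are at least $1$, so $\|R_\epsilon\|\to\gamma$. Corollary~\ref{mv} and \eqref{limit} give \eqref{peak}.
\qed\end{pf}

Under the hypotheses of Theorem~\ref{sharp}, $\Sigma_{\bd}$ cannot be enlarged in \eqref{sand}. Indeed, suppose that a mask $\Sigma'$ with integrable logarithm satisfies $\cP(\Sigma')\preceq\Pi$ for all plants. Step 4 applied to $\Sigma'$, together with Step 3, gives $\Sigma'\le\Sigma_{\bd}$ almost everywhere.

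For a concrete case, take the plant of \eqref{one} with $\lambda=\ee^{\epsilon p_0}$ and $\zeta=\ee^{\epsilon z_0}$, where $p_0,z_0>0$ are distinct. Then $\gamma=(z_0+p_0)/|z_0-p_0|$. Under i.i.d.\ noise, the least peak tends to
\begin{equation}\label{iidpeak}
\max\left\{\sigma^2,\ \frac1J\left(\frac{z_0+p_0}{z_0-p_0}\right)^2\right\}.
\end{equation}
Taking $W$ constant and $z_0$ close to $p_0$ shows that the constant $\Sigma_{\bd}=1/J$ in \eqref{poisson} is the best possible for each i.i.d.\ law. If $J=\infty$, no positive constant works.

For Laplace noise, $\sigma^2J=2$, and a large peak is halved. For uniform noise, $J=\infty$, and \eqref{iidpeak} equals $\sigma^2$ however large $\gamma$ is. Yet the entropy of uniform noise is only about a quarter of a bit below that of Gaussian noise with the same variance. So \eqref{poisson} is false if $\Sigma_{\bd}$ is replaced by any fixed positive multiple of the entropy power.

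The gain from nonlinear control is not confined to this limit.

\begin{cor}
Let the disturbance be i.i.d., and let the plant have a finite nonminimum-phase zero. Then $\Pi=\sigma^2I$ if and only if the disturbance is Gaussian. Otherwise there is a polynomial weight $F$ for which some stabilizing controller gives $F(q)\be_k$ a strictly smaller asymptotic mean square than the LTI infimum.
\end{cor}

\begin{pf}
The Gaussian case was noted above. The converse adapts an argument of \citet{KLR}.

Suppose that $\Pi=\sigma^2I$, so that $\E[\kappa\bd|\cV]=0$. Let $\ell$ be the logarithmic derivative of the characteristic function of $\bd_0$. It is continuous near $0$, and $\ell(0)=0$. For a polynomial $c=\sum c_iq^i$ with small coefficients, define the complex polynomial $\ell[c]=\sum\ell(c_i)q^i$.

If $b$ divides $c$, then $\E[(\kappa\bd)\ee^{\jj c(q)\bd}]=0$. By independence, $\ell[c]$ is orthogonal to $\mathcal{K}$. It therefore vanishes at $1/\zeta\ne0$.

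Let $b_iq^i$ and $b_lq^l$ be the lowest and highest nonzero terms of $b$. Take $c=xb$ and $c'=x'q^{l-i}b$ with small real $x,x'$. They overlap only in degree $l$. Thus $\ell[c+c']-\ell[c]-\ell[c']$ is a multiple of $q^l$ that vanishes at $1/\zeta$, and
\[
\ell(xb_l+x'b_i)=\ell(xb_l)+\ell(x'b_i).
\]
Hence $\ell$ is linear near $0$, and $\bd_0$ is Gaussian.

In the non-Gaussian case, $\sigma^2I-\Pi$ is nonzero and positive semidefinite. The monomials $1,\ldots,q^{m-1}$ are independent modulo $\Tz H^2$. So the first row of $F(Z)\Tp(Z)^{-1}$ fills an open set as $F$ ranges over polynomials of degree less than $m$ near $1$. Some such row is outside the kernel of $\sigma^2I-\Pi$. Corollary~\ref{mv} then gives a value strictly below the Gaussian one, which bounds every LTI controller from below.
\qed\end{pf}

\subsection{From Variances to $\mathcal{L}_p$ Norms}

Corollary~\ref{mv} gives $V_p\ge\sqrt{\Gamma_{11}}$ for all $p\ge2$. For i.i.d.\ noise there are also two-sided bounds. Put $[\ff]_p=\|\ff\|_2$ for $p\le2$, and $[\ff]_p=\sqrt{p-1}\,\|\ff\|_p$ for $p\ge2$.

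\begin{thm}\label{lp}
Let the disturbance be i.i.d.\ with $J<\infty$ and score $\brho$. Let $1<p<\infty$ and $p'=p/(p-1)$, and suppose that $[\bd]_p$ and $[\brho]_{p'}$ are finite. Then
\[
\frac{\gamma_2}{[\brho]_{p'}}\le V_p\le[\bd]_p\,\gamma_2.
\]
\end{thm}

\begin{pf}
If $\ff$ generates a centered i.i.d.\ process, then
\begin{equation}\label{rio}
\|\varphi\ff\|_p\le[\ff]_p\|\varphi\|_{H^2}.
\end{equation}
For $p\le2$ this is immediate. For $p\ge2$ it follows from the martingale difference inequality $\|\sum\mathbf{m}_i\|_p^2\le(p-1)\sum\|\mathbf{m}_i\|_p^2$ of \citet{Rio}.

Let $\hat g$ be the projection of $g$ onto $\mathcal{K}$, so that $\|\hat g\|=\gamma_2$. Use the controller from the proof of Theorem~\ref{main} with a linear $\Phi$. It produces the error $a(X+b\psi)\bd$ for any polynomial $\psi$. Since $\ao\bo$ is outer, the infimum of $\|a(X+b\psi)\|_{H^2}$ is $\gamma_2$. Now \eqref{rio} gives the upper bound.

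For the lower bound, put
\[
\mathbf{t}=\Tp\hat g\brho,\qquad\mathbf{t}'=a(q^{-1})\mathbf{t}=\ao(q^{-1})\hat g\brho.
\]
The score identity gives $\E[\ff\mathbf{t}']=\langle\ao G_{\ff},\hat g\rangle$ for $\ff\in\mathcal{S}$. This equals $\gamma_2^2$ for $\ff=X\bd$. It vanishes for $\ff=\Phi(\br_0,\ldots,\br_{-L})$, because $b$ then divides $G_{\ff}$. Hence $\mathbf{t}'\perp\cV$, and \eqref{forget} gives $\E[\mathbf{t}'_k|\mathcal{I}_k]\to0$ in mean square.

Under a stabilizing controller, $\bxi_k-X(q)\bd_k$ is $\mathcal{I}_k$-measurable for large $k$ and bounded in mean square. Therefore $\E[\bxi_k\mathbf{t}'_k]\to\gamma_2^2$. Moving $a(q)$ across the sum gives
\[
\frac1N\sum_{k<N}\E[\be_k\mathbf{t}_k]
=\frac1N\sum_{k<N}\E[\bxi_k\mathbf{t}'_k]+o(1)\to\gamma_2^2.
\]
By \eqref{rio}, $\|\mathbf{t}\|_{p'}\le[\brho]_{p'}\gamma_2$. H\"older's inequality finishes the proof.
\qed\end{pf}

For such disturbances, the plant enters the $\mathcal{L}_p$ limit through $\gamma_2$. The bound of \citet{FZ} is therefore tight up to a constant on a family of plants exactly when $\gamma_2/M$ is bounded on that family.

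\subsection{Scope of the Results}

The lower bounds allow time-varying, randomized and adaptive controllers, even ones that know the law of the disturbance. They remain valid with independent sensor noise, which can be absorbed into $\boldsymbol{\theta}$. The matching constructions use noise-free measurements and knowledge of the law, and their memory may grow as the tolerance decreases.

Some uncertainty in the initial state is essential. If $\bx_0$ were known, a controller could run the unstable inverse of the plant and recover past disturbances exactly. Step 1 in the proof of Theorem~\ref{main} shows that any density for $\bx_0$ removes this possibility.

The matrix $\Pi$ need not have a closed form, although \eqref{sand} always encloses it. For $p\ne2$ we have obtained bounds on $V_p$, not its exact value.

\section{Conclusion}

For a minimal single-input single-output linear plant with an initial state that has a density, and a stationary disturbance with a power spectrum, one matrix inequality describes all achievable error masks. Nonlinear feedback weakens the classical pole--zero limits exactly to the extent that nonlinear filtering improves the estimate of the coordinates hidden by the zeros. Fisher information bounds this improvement, and determines it near the unit circle under the conditions of Theorem~\ref{sharp}.

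Natural next questions are the multivariable version of \eqref{pick}, the exact limits under sensor noise, and the exact value of $V_p$ for $p\ne2$.

\end{document}
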